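# A Sharp Threshold for Reaching a Local Minimum with a Non-Hessian-Lipschitz Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cubic Regularized ADMM escapes the saddle points of $f+g$, where $f$ is Hessian-Lipschitz and $g$ is only convex and $L$-smooth, provided that every saddle has curvature below $-\zeta$ with $\zeta>2L$. We determine how large $\zeta$ must be for any algorithm, and the threshold is exactly $\zeta=L$. Above it, a dimension-free number of queries suffices. Below it, every randomized algorithm needs exponentially many queries in the dimension $n$ to approach a local minimum of a strict saddle function, even with exact proximal steps. For approximate local minima with curvature tolerance $\zeta<L$, we also find the exact exponential rate: up to polynomial factors, the query complexity is $\big(\frac{L+\zeta}{2\sqrt{L\zeta}}\big)^n$. It is attained by convex proximal steps around random centers.**

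## I. Introduction

Guarantees for escaping saddle points usually require a Lipschitz Hessian, which many regularizers lack. Shi and Eryilmaz [1] therefore considered

$$\min_{x\in\mathbb R^n}h(x):=f(x)+g(x),\tag{1}$$

where $f$ is Hessian-Lipschitz and $g$ is convex with an $L$-Lipschitz gradient. Their Cubic Regularized ADMM (CR-ADMM) avoids saddle points if each of them has a Hessian eigenvalue below $-\zeta$, where $\zeta>2L$.

This gap condition is restrictive. It fails in one of their own experiments, where the method nevertheless succeeds [1, Remark 1]. There are two possible explanations. The condition may come from the method or its analysis, or it may reflect a limit on all algorithms.

We show that the factor 2 can be removed and that the remaining condition is necessary. The governing quantity is the ratio of the arithmetic and geometric means of $L$ and $\zeta$:

$$B=B(\zeta):=\frac{L+\zeta}{2\sqrt{L\zeta}},\qquad 0<\zeta\le L.\tag{2}$$

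Our contributions are the following.

- In Sections III and IV we give an algorithm that finds an approximate local minimum with curvature tolerance $\zeta\le L$ in $B^n$ queries, up to polynomial factors. For $\zeta>L$ it is deterministic and dimension-free.
- In Section V we prove that $B^n/(14n^2)-1$ queries are necessary for $\zeta<L$, so the base $B$ is exact. The factor $B^n$ is polynomial precisely when $1-\zeta/L=O(\sqrt{\ln n/n})$.
- Also in Section V, we prove that the threshold stays at $\zeta=L$ when $h$ is promised to be strict saddle. For every fixed $\zeta<L$, approaching a local minimum takes $B^{\Omega(n/\ell)}$ queries, where $\ell=O\big(\ln\frac{2L}{L-\zeta}\big)$. The hard functions satisfy all four assumptions of [1].

### A. Related Works

With a Lipschitz Hessian, cubic regularization [2] and noisy gradient methods [3], [4] escape strict saddles in polynomial time. The lower bounds in that setting are polynomial as well [5], [6].

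Without a Lipschitz Hessian, Davis, Díaz and Drusvyatskiy [7] obtain rates by assuming that the Moreau envelope has one near its approximate stationary points. Guan and So study Goldstein second-order points, which average Hessians over a neighborhood [8], [9]. In [8, Section 6.2] they ask which regularity allows one to get near a second-order point without averaging, and they call for hardness results. We address both questions for (1), using the classical Hessian wherever it exists. Kornowski and Shamir [10] prove an exponential lower bound for the analogous first-order task on Lipschitz functions.

Several of our tools are classical. Our deterministic step is a trust region step with an inexact Hessian, as in [11], and the case $\zeta>L$ is the easy part of the paper. Convex subproblems of the kind we use appear in DC programming [12] and in Vavasis's algorithm for indefinite quadratic programs [13]. The lower bounds use hidden wells [14], the sequential exposure argument of [5], Lasry–Lions regularization [15], and Rogers's economical coverings [16]. The new ingredients are the exact rate (2) and a multi-scale construction that remains hard all the way up to $\zeta=L$.

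## II. Preliminaries

### A. Notations

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\|s\|_M^2=s^TMs$. For a symmetric matrix $A$, the matrix $\max\{A,t\}$ is obtained by raising every eigenvalue below $t$ to $t$. The unit ball of $\mathbb R^k$ has volume $v_k$. We say that $\nabla^2h(x)$ exists when $\nabla h$ is differentiable at $x$.

### B. Definitions

**Definition 1.** *A point $x$ is a $(\zeta,r,\eta)$-local minimum of $h$ if*
$$h(x+s)\ge h(x)-\tfrac\zeta2\|s\|^2-\eta\qquad\text{for all }\|s\|\le r.$$

This expresses approximate second-order optimality without using a Hessian. A similar quadratic minorant appears in [7, Proposition 4.1].

**Definition 2.** *A point $x$ is an $(\varepsilon,\zeta)$-second-order point if $\|\nabla h(x)\|\le\varepsilon$, and $\nabla^2h(x)$ exists and satisfies $\nabla^2h(x)\succeq-\zeta I$. The function $h$ is $(\varepsilon,\zeta,d)$-strict saddle if every such point is within distance $d$ of a local minimum.*

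This is a quantitative strict saddle property in the style of [3], [4].

**Definition 3.** *A query is a pair $(v,\lambda)\in\mathbb R^n\times[0,\infty)$. Its answer is the unique $y$ with $y+\lambda\nabla g(y)=v$, together with the values and all existing derivatives of $f$ and $g$ at $y$.*

Taking $\lambda=0$ evaluates the functions at $v$, and taking $\lambda>0$ performs an exact proximal step. An iteration of CR-ADMM uses two queries. Algorithms may be adaptive and randomized, and computation between queries is free.

## III. Problem Setup and Algorithm

We study (1) under three assumptions.

**Assumption 1.** *$h$ is coercive and $h(0)-\inf h\le\Delta$.*

**Assumption 2.** *$\nabla^2f$ is $\rho$-Lipschitz in the spectral norm.*

**Assumption 3.** *$g$ is convex and $\nabla g$ is $L$-Lipschitz.*

Fix $\omega>0$. At the current point $x$, put $A=\nabla^2f(x)+\omega I$ and define two models:

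$$m(s)=\langle\nabla f(x),s\rangle+\tfrac12s^TAs+g(x+s)-g(x),$$
$$\bar m(s)=\langle\nabla h(x),s\rangle+\tfrac12s^T(A+LI)s.$$

The Taylor remainder of $f$ is at most $\rho\|s\|^3/6$. Hence, for $\|s\|\le3\omega/\rho$,

$$m(s)-\omega\|s\|^2\le h(x+s)-h(x)\le m(s),\qquad \bar m(s)-\tfrac L2\|s\|^2\le m(s)\le\bar m(s).\tag{3}$$

The random trials use $\zeta'=\zeta-2\omega$ and the commuting matrices

$$M=A+(L+2\omega)I,\qquad S=\max\{-A,\zeta'\},\qquad H=(M^{-1}+S^{-1})^{-1}.$$

Lemma 1 shows that they are positive definite whenever they are used.

> **Algorithm 1** Randomly Centered Proximal Method
>
> 1. Initialize $x=0$ and the parameters $r,\eta,\omega,\tau,R,K$.
> 2. Minimize $\bar m(s)$ over $\|s\|\le r$. If $\bar m(s)\le-\eta/2$, set $x\leftarrow x+s$ and repeat Step 2.
> 3. Make up to $K$ independent trials:
>    - Draw $\theta$ uniformly from the unit sphere and $t$ uniformly from $[0,\tau]$. Set $z=tH^{-1/2}\theta$.
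>    - Minimize $m(s)+\frac12\|s-z\|_S^2$ over $\|s\|\le R$, to accuracy $\eta/4$.
>    - If $m(s)\le-\eta/2$, set $x\leftarrow x+s$ and go to Step 2.
> 4. Return $x$.

Step 2 needs one query. The subproblem in Step 3 is convex because $A+S\succeq0$. Apply the proximal gradient method from $s=0$, with $g(x+s)$ as the smooth part. Its error after $i$ steps is at most $LR^2/(2i)$ [17, Theorem 10.21], so a trial needs $O(1+LR^2/\eta)$ queries.

## IV. Convergence Analysis

We first state the guarantee. We then prove it by bounding the success probability of one trial.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $N=2\Delta/\eta+1$.*

*(a) Let $\zeta>L$, $\omega=(\zeta-L)/2$, $r\le3\omega/\rho$ and $K=0$. Then Algorithm 1 returns a $(\zeta,r,\eta)$-local minimum after at most $N$ queries.*

*(b) Let $0<\zeta\le L$ and $0<\delta<1$, and set*
$$\omega=\frac{\zeta}{4n},\quad \tau=\frac{3L^{3/2}r}{\omega},\quad R=7\Big(\frac L\omega\Big)^{3/2}r,\quad K=\Big\lceil\frac{4n\tau}{\sqrt\eta}B^n\ln\frac N\delta\Big\rceil.$$
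*Suppose that $R\le3\omega/\rho$ and $\eta\le\omega r^2$. Then Algorithm 1 returns a $(\zeta,r,\eta)$-local minimum with probability at least $1-\delta$. The number of queries is*
$$O(NKLR^2/\eta)=B^n\cdot\operatorname{poly}\big(n,\,L/\zeta,\,Lr^2/\eta,\,\Delta/\eta,\,\ln(1/\delta)\big).$$

**Remark 1.** *In (a), the choices $r=3\omega/\rho$ and $\eta=\omega r^2$ give $O(1+\Delta\rho^2/(\zeta-L)^3)$ queries. Thus $\zeta-L$ decreases at the rate $O(T^{-1/3})$ of cubic regularization.*

The next two lemmas use the parameters of (b) and assume that Step 2 has made no move at $x$. Put

$$H'=(M^{-1}+I/\zeta')^{-1},\qquad \kappa_0=\frac{\zeta'}{\zeta B^2}<1.$$

**Lemma 1.** *We have $M\succeq\omega I$, $\ \|M^{-1}\nabla h(x)\|\le r$, $\ \frac\omega2I\preceq H\preceq LI$, and $H'\succeq\kappa_0H$.*

*Proof.* For $\|s\|=r$,
$$s^T(A+LI)s=\bar m(s)+\bar m(-s)>-\eta\ge-\omega r^2.$$
Hence $M\succeq\omega I$.

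Let $c_0=-M^{-1}\nabla h(x)$. If $\|c_0\|>r$, then $\alpha=r/\|c_0\|<1$ gives
$$\bar m(\alpha c_0)\le(-\alpha+\alpha^2/2)\|c_0\|_M^2\le-\omega r^2/2\le-\eta/2,$$
so Step 2 would have moved.

For the last two claims, consider an eigenvector of $A$ with eigenvalue $-a$, and identify each matrix with its eigenvalue there. Note that $2\omega\le\zeta'\le L$. Both $M$ and $S$ are at least $\omega$, so $H\ge\omega/2$.

If $a\le\zeta'$, then $H=H'\le\zeta'\le L$. Otherwise $S=a$ and $H\le M=L+2\omega-a\le L$. In that case
$$\frac H{H'}=\frac{S(M+\zeta')}{\zeta'(M+S)}=\frac{a(L+\zeta-a)}{\zeta'(L+2\omega)}\le\frac{(L+\zeta)^2}{4\zeta'L}=\frac1{\kappa_0}.\qquad\square$$

**Lemma 2.** *If $x$ is not a $(\zeta,r,\eta)$-local minimum, each trial succeeds with probability at least $\sqrt\eta\,B^{-n}/(4n\tau)$.*

*Proof.* By (3), some $s^*$ with $\|s^*\|\le r$ satisfies $m(s^*)+\frac{\zeta'}2\|s^*\|^2<-\eta$.

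The function $\varphi(s)=\frac12\|s\|_M^2-m(s)$ is convex and has an $(L+2\omega)$-Lipschitz gradient. Linearizing it at $s^*$ gives a constant $V$ such that

$$m(s)\le V+\tfrac12\|s-c\|_M^2,\qquad c=M^{-1}\nabla\varphi(s^*),\tag{4}$$

with equality at $s^*$. Since $\nabla\varphi(0)=-\nabla h(x)$, Lemma 1 yields
$$\|c\|\le r+(L+2\omega)r/\omega\le2Lr/\omega.$$

Add $\frac{\zeta'}2\|s\|^2$ to the right side of (4) and minimize over $s$. Comparing with $s^*$ gives

$$V+\tfrac12\|c\|_{H'}^2<-\eta.\tag{5}$$

If we add $\frac12\|s-z\|_S^2$ instead, the minimum is $V+\frac12\|z-c\|_H^2$. It is attained at $\bar s=(M+S)^{-1}(Mc+Sz)$. This point is feasible for the trial, because
$$\|\bar s\|\le\|c\|+\|z\|\le2Lr/\omega+\tau\sqrt{2/\omega}\le R.$$
By (5) and Lemma 1, the optimal value of the trial is therefore at most

$$-\eta+\tfrac12\big(\|z-c\|_H^2-\|c\|_{H'}^2\big)\le-\eta+\tfrac12\big(\|z-c\|_H^2-\kappa_0\|c\|_H^2\big).\tag{6}$$

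Let $t^*=\sqrt{1-\kappa_0}\,\|c\|_H$. The bounds on $c$, $H$ and $\eta$ give $t^*+\sqrt{\eta/2}\le\tau$. Suppose that

$$\langle\theta,H^{1/2}c\rangle\ge t^*,\qquad t^*\le t\le t^*+\sqrt{\eta/2}.\tag{7}$$

Then $\|z-c\|_H^2-\kappa_0\|c\|_H^2\le(t-t^*)^2\le\eta/2$. So (6) is at most $-3\eta/4$, and the trial succeeds.

The first event in (7) contains a spherical cap whose base has radius $\sqrt{\kappa_0}$. The area of a cap is at least that of its base, and $v_n\le2v_{n-1}$. Its probability is thus at least
$$\frac{v_{n-1}\kappa_0^{(n-1)/2}}{nv_n}\ge\frac{\kappa_0^{n/2}}{2n}\ge\frac{B^{-n}}{2\sqrt2\,n},$$
where we used $(1-\frac1{2n})^n\ge\frac12$. The second event is independent of the first and has probability $\sqrt{\eta/2}/\tau$. $\square$

*Proof of Theorem 1.* By (3), every move decreases $h$ by at least $\eta/2$. Hence Step 2 is executed at most $N$ times.

In (a), the returned point satisfies $\bar m(s)>-\eta/2$ for all $\|s\|\le r$. Then (3) gives
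$$h(x+s)-h(x)\ge\bar m(s)-\tfrac{L+2\omega}2\|s\|^2>-\eta-\tfrac\zeta2\|s\|^2.$$

In (b), Lemma 2 bounds the conditional probability of stopping wrongly at any one iterate by $\delta/N$. A union bound finishes the proof. $\square$

**Corollary 1.** *Suppose also that $h$ is $(\varepsilon,\zeta,d)$-strict saddle. If $\zeta>L$, a point within $2d$ of a local minimum can be found deterministically, with a number of queries independent of $n$. If $\zeta\le L$, it can be found with probability $1-\delta$ using $B^n$ queries, up to a factor polynomial in $n,L,\rho,\Delta,1/\zeta,1/\varepsilon,1/d$ and $\ln(1/\delta)$.*

*Proof.* Apply Theorem 1 with tolerance $\zeta_0=(\zeta+L)/2$ in the first case and $\zeta_0=\zeta(1-\frac1{2n})$ in the second. In the second case $B(\zeta_0)^n\le\sqrt2B^n$. Take the largest permitted $r\le\min\{d,\varepsilon/(2\zeta)\}$, and $\eta=(\zeta-\zeta_0)r^2/4$.

At a successful output $x$, the function $\psi(y)=h(y)+\frac\zeta2\|y-x\|^2$ exceeds $\psi(x)$ on the sphere $\|y-x\|=r$. So for all small $v$, the function $\psi-\langle v,\cdot\rangle$ has a minimizer $y$ in the interior of this ball, and $\nabla\psi(y)=v$.

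The map $\nabla\psi$ is Lipschitz on the ball. It is differentiable outside a null set, and it maps that set to a null set. We can therefore choose $\|v\|\le\zeta r$ so that $\nabla^2h(y)$ exists. Then $\nabla^2h(y)\succeq-\zeta I$ and $\|\nabla h(y)\|\le2\zeta r\le\varepsilon$. Thus $y$ is within $d$ of a local minimum. $\square$

## V. Lower Bounds

The first result shows that the base in Theorem 1 is optimal.

**Theorem 2.** *Let $0<\zeta<L$ and $\rho,r>0$. Let $\Delta\ge\zeta r^2$ and $0<\eta\le\frac{\zeta r^2}{4n}(1-\frac\zeta L)$. Suppose that an algorithm makes at most $T$ queries and, on every instance satisfying Assumptions 1–3, returns a $(\zeta,r,\eta)$-local minimum with probability at least $1/2$. Then*
$$T\ge\frac{B^n}{14n^2}-1.$$

The second shows that the strict saddle promise does not move the threshold.

**Theorem 3.** *Fix $0<\zeta<L$ and put $\ell=B\ln\frac B{B-1}$. Let $n$ be sufficiently large in terms of $\zeta/L$, and let $\rho,\varepsilon>0$. There is a random instance that almost surely satisfies Assumptions 1–3 with $\Delta=L$, and has the following properties.*

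*(i) Near every stationary point $x$ of $h$, the function $g$ is $C^2$. Either $\lambda_{\min}(\nabla^2h(x))<-\zeta$ or $\nabla^2h(x)\succeq\frac{L-\zeta}3I$.*

*(ii) The function $h$ is $\big(\varepsilon,\zeta,\frac{4\varepsilon}{L-\zeta}\big)$-strict saddle.*

*Moreover, every algorithm making at most $B^{n/(5\ell)}$ queries returns, with probability at least $0.99$, a point at distance more than $1/B$ from all local minima.*

**Remark 2.** *We have $1\le\ell\le1+\ln\frac B{B-1}=O\big(\ln\frac{2L}{L-\zeta}\big)$. So the exponents in Corollary 1 and Theorem 3 agree up to an absolute constant when $\zeta\le L/2$, and up to one logarithm as $\zeta\uparrow L$. Both lower bounds hold even if $f$ is given to the algorithm in full.*

By scaling we take $L=1$. We also fix the internal randomness of the algorithm and average over it at the end.

### A. Two Tools

For $\sigma\in(0,1)$, define

$$a=\frac{1+\sigma}2,\qquad \mu=\frac{1-\sigma}2,\qquad \kappa=\frac\sigma{a^2}=B(\sigma)^{-2}<1.\tag{8}$$

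Call a bounded function $u$ *admissible* if $P(p)=\frac12\|p\|^2-u(p)$ is convex. For such $u$, put

$$h_u(x)=\max_p\Big\{a\mu\,u(p)-\frac a2\|x-p\|^2\Big\},\qquad g_u(x)=h_u(x)+\frac a2\|x\|^2.\tag{9}$$

Clearly $a\mu\,u\le h_u\le a\mu\sup u$. Call $(V,c)$ a *majorant* if $u\le V+\frac12\|\cdot-c\|^2$. Then $c\in\partial P(p)$ exactly when $\big(u(p)-\frac12\|p-c\|^2,\,c\big)$ is a majorant.

**Lemma 3.** *The function $g_u$ is convex and $1$-smooth. The maximizer $p=p(x)$ in (9) is unique and continuous. The point $c=c(x):=(x-ap)/\mu$ satisfies*
$$c\in\partial P(p),\qquad\nabla g_u(x)=ap,\qquad\nabla h_u(x)=\mu(x-c).$$
*Every majorant $(V,c')$ gives*
$$h_u(y)\le a\mu V+\tfrac\mu2\|y-c'\|^2\qquad\text{for all }y.\tag{10}$$

*Proof.* Since $a+\mu=1$,
$$g_u(x)=\max_p\big\{\langle x,ap\rangle-\tfrac12\|ap\|^2-a\mu P(p)\big\}.$$
This is the conjugate of a $1$-strongly convex function of $ap$. It is therefore convex and $1$-smooth, with gradient $ap(x)$. The optimality condition is $c\in\partial P(p)$, and $\nabla h_u(x)=ap-ax=\mu(x-c)$. For (10), substitute the majorant into (9) and maximize the resulting quadratic. $\square$

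The next lemma is a weak form of Rogers's covering bound [16]. We include its short proof.

**Lemma 4.** *For $k\ge2$ there is a locally finite, $4\mathbb Z^k$-periodic set $Y\subset\mathbb R^k$ within distance $1$ of every point, such that for $\xi$ uniform on $[0,4]^k$ and all $y\in\mathbb R^k$, $t\ge0$,*
$$\Pr[\operatorname{dist}(y,Y+\xi)\le t]\le4k^2t^k.$$

*Proof.* Let $w=4^k/v_k\ge1$, and let $X$ be a maximal $1/k$-separated subset of the torus $(\mathbb R/4\mathbb Z)^k$. Comparing volumes gives $|X|\le(2k)^kw$.

Draw $\lceil4kw\ln(2k)\rceil$ independent uniform points. Since $(1-1/k)^k\ge1/4$, a given point of $X$ is farther than $1-1/k$ from all of them with probability at most $(2k)^{-k}$. Add these exceptional points of $X$ to the sample.

The resulting set is within distance $1$ of every point. For some outcome it has at most $(4k\ln(2k)+2)w\le4k^2w$ elements. Let $Y$ be its periodic extension. The expected number of points of $Y+\xi$ in a ball of radius $t$ is at most $4k^2t^k$. $\square$

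### B. Proof of Theorem 2

Scale so that $r=1$, and take $\sigma=\zeta$ in (8). Let $Y$ and $\xi$ be given by Lemma 4 with $k=n$. Put $\kappa_1=(1+1/n)\kappa$ and
$$u(p)=\tfrac12\min\big\{0,\ \operatorname{dist}(p,Y+\xi)^2-\kappa_1\big\}.$$
This function is admissible. Let
$$g=g_u,\qquad f(x)=-\tfrac a2\|x\|^2+\nu\sqrt{1+\|x\|^2},$$
where $\nu>0$ is small and independent of $\xi$. Since $-\zeta\le h_u\le0$, Assumptions 1–3 hold.

Call $x$ *flat* if $\operatorname{dist}(x,Y+\xi)>\sqrt{\kappa_1}$. Near a flat point, $h_u=0$ and $g=\frac a2\|\cdot\|^2$.

No flat point $x$ is a $(\zeta,1,\eta)$-local minimum. To see this, choose $c\in Y+\xi$ with $\|x-c\|\le1$, and apply (10) to the majorant $(-\kappa_1/2,c)$. The point $y=(\mu c+\zeta x)/a$ lies on the segment $[x,c]$, and
$$h(y)+\frac\zeta2\|y-x\|^2-h(x)\le\frac{\mu\zeta}{2a}-\frac{a\mu\kappa_1}2+\nu=-\frac{\mu\zeta}{2an}+\nu.$$
For small $\nu$ this is below $-\eta$, because $\eta\le\mu\zeta/(2n)$ and $a<1$.

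Now run the algorithm with $g$ replaced by $\frac a2\|\cdot\|^2$. The points returned by the oracle and the final output do not depend on $\xi$. If all of them are flat, the true run is identical and fails. By Lemma 4, the success probability is at most
$$(T+1)\,4n^2\kappa_1^{n/2}\le7(T+1)n^2B^{-n}.$$
This must be at least $1/2$. $\square$

### C. A Strict Saddle Construction

The preceding function has large flat regions, so it violates the strict saddle promise. We replace them by a sequence of levels. Each level rounds one block of coordinates to a coarser random net.

Rounding at radius $r_j$ supplies negative curvature and lowers $u$ by $\kappa r_j^2/2$. A point chosen without knowledge of the net pays almost $r_j^2/2$ for its distance from it. Since $\kappa<1$ for every $\sigma<1$, undiscovered levels stay invisible.

**Parameters.** Put $\kappa'=B^{-1.95}$, where $B=B(\zeta)$. Choose $\sigma\in(\zeta,1)$ so close to $\zeta$ that $\kappa<\kappa'$ and $\mu\ge(1-\zeta)/3$. Choose integers $k,C\ge2$ such that, with $\gamma=(1-1/B)^{C-1}$,

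$$\frac{\ln(16k^3)}k-\frac{k-1}{2k}\cdot\frac{0.95\ln B}\ell<-\frac{0.45\ln B}\ell,\qquad \sqrt{\kappa'}-\sqrt{2\gamma}>\sqrt{\kappa+\gamma}.\tag{11}$$

These choices depend only on $\zeta$. Set
$$b=\lfloor n/k\rfloor,\qquad T=\lfloor B^{n/(5\ell)}\rfloor,\qquad J=1+(CT+1)b,$$
$$q=(1-1/B)^{1/b},\qquad D_j=q^{J-j},\qquad r_j^2=D_j-D_{j-1}.$$

Split the coordinates into $b$ blocks, each of dimension between $k$ and $2k$. Write $x_{[l]}$ for block number $l\bmod b$ of $x$. For $1-b<l\le J$, let $Y_l=r_l(Y+\xi_l)$. Here $Y$ is the set of Lemma 4 in the dimension of block $l$, and the shifts $\xi_l$ are independent.

**Cells.** We use the Delaunay subdivision of $Y_j$ [18, Chapter 2]. It is a locally finite cover of the block space by polytopes $\Pi$. Each $\Pi$ is the convex hull of the points of $Y_j$ on a sphere that has no point of $Y_j$ in its interior. Denote the center and radius of this sphere by $z_\Pi$ and $r_\Pi$. The covering property gives $r_\Pi\le r_j$.

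For $1\le j\le J$, a *cell of level $j$* is a polytope
$$Q=\{c:\ c_{[j]}\in\Pi,\ \ c_{[l]}=y_l\text{ for }j-b<l<j\},$$
where $y_l\in Y_l$ and $\Pi$ is a Delaunay polytope of $Y_j$. On $Q$ define
$$V_Q(c)=\tfrac\kappa2\big(r_\Pi^2-\|c_{[j]}-z_\Pi\|^2-D_j\big).$$
Then

$$-\tfrac\kappa2D_j\le V_Q\le-\tfrac\kappa2D_{j-1},\tag{12}$$

with equality on the left exactly at the vertices of $Q$. For $j<J$, every vertex of level $j$ belongs to a cell of level $j+1$. The vertices of level $J$ form the discrete set
$$Z=\{c:\ c_{[l]}\in Y_l\text{ for }J-b<l\le J\}.$$

**The function.** Define
$$u_j(p)=\min_{Q\text{ of level }j}\ \min_{c\in Q}\Big\{V_Q(c)+\tfrac12\|p-c\|^2\Big\},\qquad u^{(m)}=\min_{1\le j\le m}u_j,\qquad u=u^{(J)}.$$
The minima are attained, by local finiteness. The function $u^{(m)}$ depends only on the shifts $\xi_l$ with $l\le m$. Let
$$d_j(p)=\Big(\sum_{j-b<l<j}\operatorname{dist}(p_{[l]},Y_l)^2\Big)^{1/2},$$
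which is $1$-Lipschitz. From (12) and the covering property,

$$2u_j(p)\ge d_j(p)^2-\kappa D_j,\qquad 2u_1(p)\le d_1(p)^2\le D_0.\tag{13}$$

Hence $|u^{(m)}|\le1/2$. Moreover $\frac12\|p\|^2-u^{(m)}(p)$ is a supremum of affine functions, so each $u^{(m)}$ is admissible.

We need three lemmas. The first gives negative curvature, and the other two show that the levels must be discovered in order.

**Lemma 5.** *If $c(x)\notin Z$, there is a unit vector $e$ such that, for all small $s\ge0$,*
$$h_u(x+se)\le h_u(x)+s\langle\nabla h_u(x),e\rangle-\tfrac\sigma2s^2.$$

*Proof.* Write $p=p(x)$, $c=c(x)$ and $V_0=u(p)-\frac12\|p-c\|^2$. We first find a unit vector $e$ such that $(V_t,c+te)$ is a majorant for all small $t\ge0$, where
$$V_t=V_0+t\langle p-c,e\rangle-\tfrac\kappa2t^2.$$

Suppose that $\partial P(p)$ contains a point other than $c$, and let $e$ point toward it. Then $c+te\in\partial P(p)$ for small $t\ge0$. This gives a majorant with constant $u(p)-\frac12\|p-c-te\|^2$, which is at most $V_t$ because $\kappa<1$.

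Otherwise $\partial P(p)=\{c\}$. Every point attaining the minimum in the definition of $u(p)$ lies in $\partial P(p)$, and so equals $c$. Among the cells attaining this minimum, take a cell $Q$ of the highest level $j$.

The point $c$ is not a vertex of $Q$. For $j=J$ this is the hypothesis. For $j<J$, a vertex would lie in a cell of level $j+1$ with no larger value, by (12), contradicting the choice of $j$.

Thus $c$ is interior to a segment in $Q$, with some unit direction $e$. The derivative of $V_Q+\frac12\|p-\cdot\|^2$ along $e$ vanishes at $c$. It follows that $V_Q(c+te)=V_t$, which again gives the required majorant.

Finally, $x-c=a(p-c)$ and $x-p=\mu(c-p)$, so (9) gives $h_u(x)=a\mu V_0+\frac\mu2\|x-c\|^2$. Applying (10) to $(V_t,c+te)$ yields
$$h_u(x+se)\le h_u(x)+s\langle\nabla h_u(x),e\rangle-\tfrac{a\mu\kappa}2t^2+\tfrac\mu2(s-t)^2.$$
At $t=as/\mu$, the last two terms sum to $-\sigma s^2/2$. $\square$

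**Lemma 6.** *For large $n$, every fixed $p$ and every level $j$,*
$$\Pr[d_j(p)^2\le\kappa'D_j]\le\pi_n:=B^{-0.45n/\ell}.$$

*Proof.* For $1\le i<b$, let $X_i=\operatorname{dist}(p_{[j-i]},Y_{j-i})/r_{j-i}$. These variables are independent and lie in $[0,1]$. Lemma 4 gives $\Pr[X_i\le t]\le16k^2t^k$ for $t\le1$. Therefore
$$\mathbb E X_i^{1-k}\le1+16k^2\int_1^\infty t^{-k/(k-1)}dt\le16k^3.$$

The event in question is $(1-q)\sum_iq^iX_i^2\le\kappa'$. Put $W=\sum_{i=1}^{b-1}q^i=(q-q^b)/(1-q)$. On this event, the weighted AM–GM inequality gives
$$\prod_iX_i\le\prod_iX_i^{q^i}\le\Big(\frac{\kappa'}{q-q^b}\Big)^{W/2}.$$
By Markov's inequality, its probability is at most
$$(16k^3)^b\Big(\frac{\kappa'}{q-q^b}\Big)^{(k-1)W/2}.$$

As $n\to\infty$, we have $b/n\to1/k$, $\ q-q^b\to1/B$ and $W/b\to1/\ell$. So the logarithm of this bound, divided by $n$, tends to the left side of the first inequality in (11). $\square$

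**Lemma 7.** *Let $m\ge1$ and $m'=m+Cb\le J$. Suppose that a query $(v,\lambda)$ depends only on the shifts $\xi_l$ with $l\le m$. With probability at least $1-J\pi_n$, it has the same answer for $g_u$ as for $g_{u^{(m')}}$.*

*Proof.* Let $y$ be the point returned for $g_u$, and let $p=p(y)$. By Lemma 3, $v\in a(1+\lambda)p+\mu\,\partial P(p)$. So $p$ minimizes
$$F(p)=\tfrac{a(1+\lambda)}2\|p\|^2-\langle v,p\rangle+\mu P(p).$$
Define $\bar F$ in the same way from $u^{(m)}$, and let $\bar p$ be its minimizer. Then $\bar F\le F$, and $\bar F$ is $a$-strongly convex.

The point $\bar p$ is independent of the shifts entering $d_j$ for $j\ge m+b$. By Lemma 6, with probability at least $1-J\pi_n$,
$$d_j(\bar p)^2>\kappa'D_j\qquad\text{for all }m+b\le j\le J.$$
Assume that this holds. Then (13) gives $u(\bar p)\ge-D_{m+b}/2$ and $u^{(m)}(\bar p)\le D_{m+b}/2$. Consequently,
$$\tfrac a2\|p-\bar p\|^2\le\bar F(p)-\bar F(\bar p)\le F(\bar p)-\bar F(\bar p)=\mu\big(u^{(m)}(\bar p)-u(\bar p)\big)\le\mu D_{m+b}.$$
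Since $\mu\le a$, we obtain $\|p-\bar p\|^2\le2D_{m+b}$.

For $j>m'$ we have $D_{m+b}\le\gamma D_j$. The Lipschitz property of $d_j$ and (11) then give $d_j(p)^2>(\kappa+\gamma)D_j$. By (13),
$$2u_j(p)>\gamma D_j\ge D_0\ge2u_1(p).$$
Thus $u=u^{(m')}$ near $p$.

For $x$ near $y$, the point $p(x)$ is therefore a local maximizer in (9) for $u^{(m')}$ as well. That maximization is concave, so the maximizer is global. Hence $g_u=g_{u^{(m')}}$ near $y$, and the answers agree. $\square$

### D. Proof of Theorem 3

Let $\theta$ be uniform in the ball of radius $1/2$, independently of the shifts. Define
$$\phi(x)=\nu\big(\sqrt{1+\|x\|^2}+\langle\theta,x\rangle\big),\qquad f=-\tfrac a2\|\cdot\|^2+\phi,\qquad g=g_u,$$
so that $h=h_u+\phi$. The constant $\nu\in(0,\sigma-\zeta)$ is small and nonrandom.

We have $|h_u|\le1/8$, $\ \phi\ge\nu\|x\|/2$, $\ \|\nabla\phi\|\le2\nu$ and $0\preceq\nabla^2\phi\preceq\nu I$. The Hessian of $\phi$ is $O(\nu)$-Lipschitz. Assumptions 1–3 follow for small $\nu$.

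If $\nabla^2h(x)$ exists and is at least $-\zeta I$, then $\nabla^2h_u(x)\succ-\sigma I$. Lemmas 5 and 3 give

$$c(x)\in Z,\qquad\|x-c(x)\|\le(\|\nabla h(x)\|+2\nu)/\mu.\tag{14}$$

*Property (i).* On a bounded region only finitely many cells affect $g$, so $g$ is semialgebraic on every ball. A semialgebraic function is $C^2$ outside a closed set of lower dimension [19, Chapter 7]. Hence $g$ is $C^2$ outside a closed null set $\Sigma$.

A stationary point in $\Sigma$ forces $-\nu\theta$ to lie in the image of $\Sigma$ under the locally Lipschitz map $\nabla\big(h_u+\nu\sqrt{1+\|\cdot\|^2}\big)$. This image is null, so almost surely there is no such point.

Now let $x$ be stationary with $\lambda_{\min}(\nabla^2h(x))\ge-\zeta$. By continuity, $\nabla^2h_u\succ-\sigma I$ near $x$. There, by Lemma 5, the continuous map $c(\cdot)$ takes values in the discrete set $Z$, so it is locally constant. Lemma 3 gives $\nabla^2h_u(x)=\mu I$. Hence $\nabla^2h(x)\succeq\frac{1-\zeta}3I$.

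*Property (ii).* The function $u_J$ is continuous and periodic, and it attains its minimum $-\kappa/2$ exactly on $Z$. Changing the shifts only translates it. All other $u_j$ are at least $-\kappa q/2$. Also $h_u\ge a\mu u$ everywhere, and $h_u=-a\mu\kappa/2$ on $Z$ by (10).

Fix $r'\le\varepsilon/2$ smaller than the minimum distance between points of $Z$. On the sphere of radius $r'$ around any $z\in Z$, the function $h_u$ exceeds $h_u(z)$ by at least a positive constant that is independent of $z$ and of the shifts. For small $\nu$, the function $h$ therefore has a local minimum within $r'$ of every $z\in Z$.

By (14), every $(\varepsilon,\zeta)$-second-order point is within $r'+3(\varepsilon+2\nu)/(1-\zeta)$ of a local minimum. This is at most $4\varepsilon/(1-\zeta)$ when $\nu\le\varepsilon/12$.

*The query bound.* Condition on $\theta$ and put $m_t=1+tCb$. Consider a simulated run in which query $t$ is answered using $g_{u^{(m_t)}}$. In this run, query $t$ depends only on the shifts $\xi_l$ with $l\le m_{t-1}$. By Lemma 7 and a union bound, the simulated and true runs coincide with probability at least $1-TJ\pi_n$.

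The simulated output $x$ depends only on the shifts with $l\le m_T=J-b$. By Lemma 6, with probability at least $1-\pi_n$,
$$\operatorname{dist}(x,Z)\ge d_J(x)>\sqrt{\kappa'}.$$
By (i) and (14), all local minima lie within $2\nu/\mu$ of $Z$. For small $\nu$, we have $\sqrt{\kappa'}-2\nu/\mu>1/B$.

The total exceptional probability is at most
$$(TJ+1)\pi_n=O\big(nB^{-0.05n/\ell}\big),$$
which is below $0.01$ for large $n$. $\square$

## VI. Practical Implementation Issues

### A. Few Negative Eigenvalues

Let $E$ be the span of the eigenvectors of $A$ with eigenvalues below $-\zeta'$. On $E^\perp$ we have $H=H'$. So for $z\in E$, the bound (6) holds with $c$ replaced by its projection onto $E$. Drawing $\theta$ from the unit sphere of $E$ therefore replaces $B^{-n}$ by $B^{-\dim E}$ in Lemma 2. If $E=\{0\}$, the single center $z=0$ suffices.

### B. Tuning and Smoothing

Theorem 3 covers CR-ADMM with any rule for choosing penalties, perturbations or restarts. No such rule gives a polynomial guarantee on the whole class at a fixed ratio $\zeta/L<1$.

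Smoothing a non-smooth regularizer, as in [1, Section V-C], increases $L$ as the approximation improves. Once $L$ exceeds $\zeta$ by a fixed factor, a polynomial guarantee must use further structure, such as separability of $g$. Our lower bounds concern general regularizers accessed through queries. They do not assert that the Huber regularizer is itself hard.

## VII. Conclusion

The curvature gap in CR-ADMM is necessary up to exactly a factor of two. Local minima of strict saddle functions can be approached with polynomially many queries when $\zeta\ge L$, and exponentially many are required at every fixed ratio $\zeta/L<1$. For approximate local minima, the complexity below the threshold is $B^n$ up to polynomial factors. Under the strict saddle promise we have located the threshold exactly, but the exponential factor is only determined to lie between $B^{n/(5\ell)}$ and $B^n$. Its exact value remains open.
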